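\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcy}{\mathcal{Y}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\RL}{\mathrm{RL}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\LB}{\mathrm{LB}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}

\title{Security Values in Constrained General Lotto Games:\\
A Correction and a Short Exact Solution}
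\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitors who allocate resources over several contests are often unable to act in all of them at once. Paarporn and Marden modeled this by a General Lotto game in which one player may allocate to only one contest, and stated a lower and an upper bound on its security values. Their theorem cannot be proved as stated, because the lower bound is false. We give a short, elementary proof of a corrected theorem. Two explicit strategies, each verified by one linear inequality, determine the exact value of the game for all positive budgets and valuations. The earlier upper bound follows in full. With at least two contests and a unique most valuable one, we also determine exactly the budgets for which the earlier lower bound holds.
\end{abstract}

\section{Introduction}

A decision-maker who divides a budget among several contests must anticipate an opponent who is doing the same. The natural measure of performance in this setting is the security value, the payoff that can be guaranteed whatever the opponent does. This value depends on the budgets, and also on which allocations each side is able to carry out.

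The General Lotto game, where budgets need only be met in expectation, is a standard model of such competition. Its equilibria use uniform distributions with a possible atom at zero, against which the opponent's payoff is bounded by an affine function of its expenditure \cite{BellCover,Myerson,Hart}. For heterogeneous contests, the lengths of these distributions are tied together by the multipliers of the budget constraints \cite{KR21}. Attacks on a single random target arise in equilibrium in weakest-link games \cite{KR18}.

Paarporn and Marden \cite{PM} imposed the single target as a constraint on one player. Their main result \cite[Theorem 3.1]{PM} asserts a lower bound on the max-min value and an upper bound on the min-max value of the other player. The two bounds come from separate optimizations over two parametric families of strategies, and the second is supported by a polyhedral analysis in five further lemmas. We know of no other proof, and of no earlier correction. This leads us to ask: \emph{can one matched pair of strategies replace these optimizations?}

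It can, and the answer shows that the lower bound of \cite{PM} is false in general. We therefore do not prove that theorem as stated. Our main result, Theorem~\ref{thm:main}, gives the exact value of the game and recovers the upper bound of \cite{PM} at full strength. Its entire proof is Section~\ref{sec:proof}, which uses no minimax theorem and no result from the literature. Section~\ref{sec:counter} gives a counterexample to the lower bound that can be checked by hand. Theorem~\ref{thm:LB} identifies all budgets for which that bound is true, assuming at least two contests and a unique most valuable one.

Our ingredients are familiar. The shape of the strategies and the affine estimates come from \cite{Hart,KR21,PM}. Protecting the most valuable targets down to a common threshold is a standard device in security games \cite{Kiekintveld}. Single-target strategies with target-dependent lengths also appear in \cite{SP}, for a weakest-link game with a separate budget for each attack type. The step taken here is to give both players the same intervals, scaled so that each player's affine estimate has the same slope on every contest.

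\section{Problem formulation}

We recall the classic game, its restricted variant, and the bounds stated in \cite{PM}. Throughout, $(z)_+:=\max\{z,0\}$.

\subsection{Classic General Lotto games}

The contests $\mcc=\{1,\dots,C\}$ have values $v_1\geq\dots\geq v_C>0$ with $\sum_c v_c=1$. When players $\mcx$ and $\mcy$ choose allocations $\bs{x},\bs{y}\in\Rp^C$, they receive
\begin{equation}
\pi_\mcy(\bs{x},\bs{y}):=\sum_{c:\,x_c<y_c}v_c,
\qquad \pi_\mcx:=1-\pi_\mcy .
\end{equation}
Ties thus go to $\mcx$. The budgets are $X,Y>0$, and we write
\[
\rho:=X/Y .
\]
Let $\F(X)$ be the set of distributions on $\Rp^C$ with $\E[\sum_c x_c]\leq X$, and define $\F(Y)$ likewise. The players draw their allocations independently, and $\pi_\mcx,\pi_\mcy$ also denote expected payoffs. The classic game has strategy sets $\F(X)$ and $\F(Y)$. Its value to $\mcx$ is $X/(2Y)$ if $X\leq Y$, and $1-Y/(2X)$ otherwise \cite{Hart}. We use this fact only for comparison.

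\subsection{The game with restricted allocations}

Let $\F^1(Y)\subseteq\F(Y)$ consist of the distributions supported on the vectors $t\bs{e}_c$, where $t\geq0$ and $\bs{e}_c$ is the unit vector of a contest $c$. The \emph{Restricted Lotto game} $\RL^1(X,Y;\bs{v})$ of \cite{PM} has strategy sets $\F(X)$ and $\F^1(Y)$. Its max-min and min-max values are
\begin{equation}
\begin{aligned}
\underline{V}&:=\sup_{F_\mcx\in\F(X)}\ \inf_{F_\mcy\in\F^1(Y)}\pi_\mcx(F_\mcx,F_\mcy),\\
\overline{V}&:=\inf_{F_\mcy\in\F^1(Y)}\ \sup_{F_\mcx\in\F(X)}\pi_\mcx(F_\mcx,F_\mcy).
\end{aligned}
\end{equation}
They always satisfy $\underline{V}\leq\overline{V}$.

\subsection{The previously stated bounds}

Let $\Delta$ be the probability simplex on $\mcc$. For $\bs{\alpha}\in\Delta$, put $H(\bs{\alpha}):=\max_c H_c(\alpha_c)$, where
\begin{equation}
H_c(\alpha):=
\begin{cases}
v_c(1-\rho\alpha/2), &\text{if }\rho\alpha<1,\\
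v_c/(2\rho\alpha), &\text{if }\rho\alpha\geq1.
\end{cases}
\end{equation}
For $\bs{p}\in\Delta$, put $a:=\bs{v}^\top\bs{p}$, $b:=\max_c v_cp_c$, and
\begin{equation}\label{eq:UB}
\UB(\bs{p}):=
\begin{cases}
1-a^2/(2\rho b), &\text{if }a\leq\rho b,\\
1-a+\rho b/2, &\text{if }a>\rho b.
\end{cases}
\end{equation}
Let $\bs{q}([k])\in\Delta$ be proportional to $1/v_c$ on $[k]=\{1,\dots,k\}$ and zero elsewhere. Theorem 3.1 of \cite{PM}, which is presented for distinct values, makes the two assertions
\begin{align}
\underline{V}&\geq\LB^*:=\max_{\bs{\alpha}\in\Delta}\,(1-H(\bs{\alpha})),\label{eq:claimLB}\\
\overline{V}&\leq\UB^*:=\min_{1\leq k\leq C}\UB(\bs{q}([k])).\label{eq:claimUB}
\end{align}

\section{Results}

We first state the exact value, which implies \eqref{eq:claimUB}. We then examine \eqref{eq:claimLB}, and close with two related scenarios.

\subsection{Main theoretical result}

Let $\mu$ be the smallest nonnegative number such that
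\begin{equation}\label{eq:mu}
\sum_{c\in\mcc}(1-\mu/v_c)_+\leq\rho .
\end{equation}
The left side is continuous in $\mu$ and decreases strictly from $C$ to $0$ on $[0,v_1]$. Hence $\mu$ exists, $\mu<v_1$, and \eqref{eq:mu} is an equality if $\mu>0$. Define
\begin{equation}\label{eq:dSW}
\begin{gathered}
d_c:=(1-\mu/v_c)_+,\qquad S:=\sum_{c\in\mcc} v_cd_c^2,\\
W:=\mu+\frac{S}{2\rho}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
The following hold in every game $\RL^1(X,Y;\bs{v})$.

\noindent 1) (Exact value) Both players have optimal strategies, and
\begin{equation}
\underline{V}=\overline{V}=V:=1-W .
\end{equation}

\noindent 2) (Upper bound on min-max) We have $\overline{V}\leq\UB(\bs{p})$ for every $\bs{p}\in\Delta$. In particular, \eqref{eq:claimUB} is true.
\end{theorem}

We make three remarks. First, in the equilibrium that we construct, $\mcx$ defends contest $c$ with probability $d_c$ and $\mcy$ attacks it with probability $d_c/\rho$. Both players ignore the contests of value at most $\mu$.

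Second, no solver is needed. The left side of \eqref{eq:mu} is the largest of the sums $\sum_{c\leq k}(1-\mu/v_c)$ for $0\leq k\leq C$, so
\[
\mu=\max_{1\leq k\leq C}\frac{(k-\rho)_+}{\sum_{c\leq k}1/v_c}.
\]

Third, if $Y\leq X/C$, then $\mu=0$ and $V=1-Y/(2X)$. This is the value of the classic game, so in this range the restriction costs $\mcy$ nothing.

\subsection{A counterexample, and the range of the lower bound}\label{sec:counter}

Take $\bs{v}=(\frac12,\frac13,\frac16)$ and $X=Y=1$. The choice $\bs{\alpha}=(\frac45,\frac15,0)$ gives $H(\bs{\alpha})=\max\{\frac3{10},\frac3{10},\frac16\}$, so $\LB^*\geq\frac{7}{10}$.

Let $\mcy$ attack contest 1 with probability $\frac35$, using an amount uniform on $[0,\frac{18}7]$. Otherwise it attacks contest 2, using an amount uniform on $[0,\frac87]$. Its expected expenditure is $\frac35\cdot\frac97+\frac25\cdot\frac47=1$, so this strategy lies in $\F^1(1)$. Against any $\bs{x}$ it earns at least
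\[
\tfrac3{10}\bigl(1-\tfrac7{18}x_1\bigr)+\tfrac2{15}\bigl(1-\tfrac78x_2\bigr)
=\tfrac{13}{30}-\tfrac7{60}(x_1+x_2).
\]
It therefore earns at least $\frac{19}{60}$ against every $F_\mcx\in\F(1)$, and
\[
\underline{V}\leq\tfrac{41}{60}<\tfrac{42}{60}\leq\LB^* .
\]
This contradicts \eqref{eq:claimLB}.

The error in \cite{PM} is in the last equality of its equation (23), in the proof of its Lemma 4.1. That step takes the mean allocation of $\mcy$, conditional on the attacked contest, to be $Y$. The budget constrains only the weighted average of these conditional means. In the example they are $\frac97$ and $\frac47$.

The next result, proved in the Appendix, gives the full extent of the failure.

\begin{theorem}\label{thm:LB}
Suppose $C\geq2$ and $v_1>v_2$. Then $V\leq\LB^*$. Equality holds, and hence \eqref{eq:claimLB} is true, if and only if
\begin{equation}\label{eq:range}
\frac{Y}{X}\leq v_C\qquad\text{or}\qquad\frac{Y}{X}\geq\frac{v_1}{v_1-v_2}.
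\end{equation}
\end{theorem}

In particular, \eqref{eq:claimLB} fails at $X=Y$ for every such $\bs{v}$. Table~\ref{tab:values} compares $V$ with the six cases tabulated in \cite[Fig.~1]{PM}, where \eqref{eq:claimLB} fails exactly for $\frac16<Y<3$. The last three rows show that agreement of $\LB^*$ and $\UB^*$ does not certify the value.

\begin{table}[t]
\centering
\caption{Exact values for $\bs{v}=(\frac12,\frac13,\frac16)$ and $X=1$, with $\LB^*$ and $\UB^*$ as reported in \cite{PM}}
\label{tab:values}
\begin{tabular}{c|c|l|c|c}
$Y$ & $\mu$ & \multicolumn{1}{c|}{$V$} & $\LB^*$ & $\UB^*$\\ \hline
0.10 & $0$ & $19/20=0.9500$ & 0.9500 & 0.9591\\
0.25 & $0$ & $7/8=0.8750$ & 0.8792 & 0.8977\\
0.50 & $1/11$ & $17/22\approx0.7727$ & 0.7959 & 0.8000\\
1.00 & $1/5$ & $41/60\approx0.6833$ & 0.7000 & 0.7000\\
1.50 & $4/15$ & $77/120\approx0.6417$ & 0.6667 & 0.6667\\
2.00 & $3/10$ & $37/60\approx0.6167$ & 0.6250 & 0.6250
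\end{tabular}
\end{table}

\subsection{Related scenarios}

The following two statements are proved in the Appendix and are not needed for Theorem~\ref{thm:main}. The first describes a different game in which both bounds of \cite{PM} are correct.

\begin{proposition}\label{prop:cond}
Suppose $\mcy$ must draw a target $c$ and then an amount $t\geq0$, subject to $\E[t\mid c]\leq Y$ for every target of positive probability. Then $\mcx$ can guarantee at least $\LB^*$, and $\mcy$ can hold $\mcx$ to at most $\UB^*$.
\end{proposition}

The second keeps the original budget constraint and allows several simultaneous targets. Define
\begin{equation}\label{eq:G}
\begin{aligned}
G(\bs{p})&:=\sum_{c\in\mcc} v_c\Bigl(p_c-\frac{\rho}{2}p_c^2\Bigr),\\
\mcp_K&:=\Bigl\{\bs{p}\in[0,1]^C:\sum_{c\in\mcc} p_c\leq K\Bigr\}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:K}
Let $K\in\{1,\dots,C\}$, and restrict $\mcy$ to the strategies in $\F(Y)$ that allocate a positive amount to at most $K$ contests at a time. Then the value to $\mcx$ is $1-\max_{\bs{p}\in\mcp_K}G(\bs{p})$.
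\end{proposition}

\section{Establishing matching lower and upper bounds}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. To a nonzero vector $\bs{p}\in\mcp_1$ of attack probabilities, we associate a slope and interval lengths
\begin{equation}\label{eq:ell}
\lambda:=\frac{1}{2Y}\sum_{c\in\mcc} v_cp_c^2,\qquad \ell_c:=\frac{v_cp_c}{\lambda}.
\end{equation}
With $G$ as in \eqref{eq:G}, these definitions give
\begin{equation}\label{eq:id}
\sum_{c\in\mcc}\frac{p_c\ell_c}{2}=Y,\qquad \bs{v}^\top\bs{p}-\lambda X=G(\bs{p}).
\end{equation}
The equilibrium uses $p_c^*:=d_c/\rho$. This vector lies in $\mcp_1$ by \eqref{eq:mu}, and it is nonzero because $\mu<v_1$.

\subsection{The lower bound}

\begin{definition}\label{def:X}
Take $\lambda$ and $\ell_c$ from \eqref{eq:ell} with $\bs{p}=\bs{p}^*$. Under $F_\mcx^*$, independently for each $c$, the amount $x_c$ is uniform on $[0,\ell_c]$ with probability $d_c$, and is zero otherwise.
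\end{definition}

By \eqref{eq:id}, the expected expenditure is $\sum_c d_c\ell_c/2=\rho Y=X$. Thus $F_\mcx^*\in\F(X)$.

\begin{lemma}\label{lem:X}
For every $F_\mcy\in\F^1(Y)$, we have $\pi_\mcy(F_\mcx^*,F_\mcy)\leq W$.
\end{lemma}

\begin{proof}
If $d_c>0$, the allocation $t\bs{e}_c$ earns
\begin{equation}\label{eq:affine}
v_c\Pr(x_c<t)\leq v_c(1-d_c)+\frac{v_cd_c}{\ell_c}\,t=\mu+\rho\lambda t .
\end{equation}
If $d_c=0$, it earns at most $v_c\leq\mu$, so the same bound applies. Since $\E[t]\leq Y$, the expected payoff is at most $\mu+\rho\lambda Y=\mu+S/(2\rho)=W$.
\end{proof}

The bound $\mu+\rho\lambda t$ does not depend on $c$. This is why no information about conditional means is required.

\subsection{The upper bound}

\begin{definition}\label{def:Y}
For nonzero $\bs{p}\in\mcp_1$, take $\lambda$ and $\ell_c$ from \eqref{eq:ell}. Under $F_\mcy^{\bs{p}}$, player $\mcy$ selects contest $c$ with probability $p_c$ and allocates to it an amount uniform on $[0,\ell_c]$. With the remaining probability it allocates nothing.
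\end{definition}

By \eqref{eq:id}, the expected expenditure is $Y$. Thus $F_\mcy^{\bs{p}}\in\F^1(Y)$.

\begin{lemma}\label{lem:Y}
For every $F_\mcx\in\F(X)$, we have $\pi_\mcy(F_\mcx,F_\mcy^{\bs{p}})\geq G(\bs{p})$.
\end{lemma}

\begin{proof}
Against an allocation $\bs{x}$, player $\mcy$ earns
\[
\sum_{c:\,p_c>0}v_cp_c\Bigl(1-\frac{x_c}{\ell_c}\Bigr)_+\geq\bs{v}^\top\bs{p}-\lambda\sum_{c\in\mcc} x_c .
\]
The expectation of the right side is at least $\bs{v}^\top\bs{p}-\lambda X=G(\bs{p})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1) We have $v_c(1-d_c)=\mu$ whenever $p_c^*>0$, and $\sum_c p_c^*=1$ whenever $\mu>0$. Hence
\[
G(\bs{p}^*)=\sum_{c\in\mcc} p_c^*v_c(1-d_c)+\frac{S}{2\rho}=\mu+\frac{S}{2\rho}=W .
\]
The two lemmas now give $1-W\leq\underline{V}\leq\overline{V}\leq1-W$, and show that $F_\mcx^*$ and $F_\mcy^{\bs{p}^*}$ are optimal.

2) Let $\bs{p}\in\Delta$, with $a$ and $b$ as in \eqref{eq:UB}. Then $\sum_c v_cp_c^2\leq b$. For $\delta\in(0,1]$, Lemma~\ref{lem:Y} therefore gives
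\begin{equation}\label{eq:delta}
\overline{V}\leq1-G(\delta\bs{p})\leq1-\delta a+\rho\delta^2b/2 .
\end{equation}
At $\delta=\min\{1,a/(\rho b)\}$, the right side equals $\UB(\bs{p})$.
\end{proof}

\section{Conclusion and Future Work}

We solved the General Lotto game in which one player is confined to a single contest, using one threshold and two affine estimates. The solution confirms the upper bound of \cite{PM} and replaces its lower bound, which is false in general, by the exact value. Our argument relies on $\mcx$ being free to defend any number of contests. Games that restrict both players, or that impose the minimum investments suggested in \cite{PM}, are natural next cases.

\begin{thebibliography}{9}

\bibitem{BellCover}
R.~M. Bell and T.~M. Cover, ``Competitive optimality of logarithmic investment,'' \emph{Mathematics of Operations Research}, vol.~5, no.~2, pp.~161--166, 1980.

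\bibitem{Myerson}
R.~B. Myerson, ``Incentives to cultivate favored minorities under alternative electoral systems,'' \emph{American Political Science Review}, vol.~87, no.~4, pp.~856--869, 1993.

\bibitem{Hart}
S.~Hart, ``Discrete Colonel Blotto and General Lotto games,'' \emph{International Journal of Game Theory}, vol.~36, no.~3--4, pp.~441--460, 2008.

\bibitem{KR21}
D.~Kovenock and B.~Roberson, ``Generalizations of the General Lotto and Colonel Blotto games,'' \emph{Economic Theory}, vol.~71, pp.~997--1032, 2021.

\bibitem{KR18}
D.~Kovenock and B.~Roberson, ``The optimal defense of networks of targets,'' \emph{Economic Inquiry}, vol.~56, no.~4, pp.~2195--2211, 2018.

\bibitem{PM}
K.~Paarporn and J.~R. Marden, ``Beyond arbitrary allocations: Security values in constrained General Lotto games,'' arXiv:2604.06329, April 2026.

\bibitem{Kiekintveld}
C.~Kiekintveld, M.~Jain, J.~Tsai, J.~Pita, F.~Ord\'o\~nez, and M.~Tambe, ``Computing optimal randomized resource allocations for massive security games,'' in \emph{Proc. AAMAS}, 2009, pp.~689--696.

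\bibitem{SP}
F.~Shojaeighadikolaei and K.~Paarporn, ``Networked multi-resource defense capabilities in a General Lotto game,'' arXiv:2608.28732, 2026.

\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:LB}}

Each $H_c$ is continuous and strictly decreasing. For $\alpha>0$,
\begin{equation}\label{eq:Hmin}
H_c(\alpha)=\min_{\delta\in[0,1]}v_c\Bigl(1-\delta+\frac{\delta^2}{2\rho\alpha}\Bigr),
\end{equation}
and the unique minimizer of this quadratic is $\delta=\min\{1,\rho\alpha\}$.

Let $\mca:=\{c:v_c>\mu\}$ and $\alpha_c^*:=v_cd_c^2/S$. Then $\bs{\alpha}^*\in\Delta$ has support $\mca$. For $c\notin\mca$, we have $H_c(\alpha_c^*)=v_c\leq\mu<W$. For $c\in\mca$, taking $\delta=d_c$ in \eqref{eq:Hmin} gives $H_c(\alpha_c^*)\leq\mu+S/(2\rho)=W$, with equality exactly when
\begin{equation}\label{eq:tight}
d_c=\min\{1,\rho\alpha_c^*\}.
\end{equation}
Thus $H(\bs{\alpha}^*)\leq W$, which proves $\LB^*\geq V$.

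Suppose \eqref{eq:tight} holds throughout $\mca$. Every $\bs{\alpha}\in\Delta$ has $\alpha_c\leq\alpha_c^*$ for some $c\in\mca$, so $H(\bs{\alpha})\geq W$. Hence $\LB^*=V$. Suppose instead that \eqref{eq:tight} fails at some $c\in\mca$. Remove a sufficiently small amount from $\alpha_c^*$ and share it equally among the other contests. Every $H_j$ is then strictly below $W$, so $\LB^*>V$.

It remains to decide when \eqref{eq:tight} holds throughout $\mca$.

If $\mu=0$, then every $d_c=1$ and $\bs{\alpha}^*=\bs{v}$. The condition becomes $\rho v_C\geq1$.

If $\mu>0$, then every $d_c<1$, so \eqref{eq:tight} reads $d_c=\rho v_cd_c^2/S$. For $c\in\mca$, this says $v_c-\mu=S/\rho$. Since $1\in\mca$ and $v_1>v_2$, the condition forces $\mca=\{1\}$. Conversely, $\mca=\{1\}$ gives $d_1=\rho$ and $\alpha_1^*=1$, so \eqref{eq:tight} holds. The condition in this case is therefore $\mu\geq v_2$.

Finally, $\rho v_C\geq1$ already implies $\rho\geq C$ and hence $\mu=0$, because $v_C\leq1/C$. Also, the left side of \eqref{eq:mu} equals $1-v_2/v_1$ at $v_2$, so $\mu\geq v_2$ if and only if $\rho\leq1-v_2/v_1$. These are the two alternatives in \eqref{eq:range}. \qed

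\subsection{Proof of Proposition~\ref{prop:cond}}

For the lower bound we follow the argument of \cite{PM}, which is valid under the added hypothesis. Fix $\bs{\alpha}\in\Delta$ and put $\delta_c:=\min\{1,\rho\alpha_c\}$. If $\alpha_c=0$, let $x_c=0$. If $\alpha_c>0$, let $x_c$ be uniform on $[0,2\alpha_cX/\delta_c]$ with probability $\delta_c$, and zero otherwise. This costs $X$ in expectation. Given a target $c$ with $\alpha_c>0$, player $\mcy$ earns at most
\[
v_c\Bigl(1-\delta_c+\frac{\delta_c^2\,\E[t\mid c]}{2\alpha_cX}\Bigr)\leq H_c(\alpha_c),
\]
by \eqref{eq:Hmin}. Given a target with $\alpha_c=0$, it earns at most $v_c=H_c(0)$. So $\mcx$ guarantees $1-H(\bs{\alpha})$, and we maximize over $\bs{\alpha}$.

For the upper bound, take $\bs{p}=\bs{q}([k])$ and the value of $\delta$ chosen after \eqref{eq:delta}. Since $v_cp_c$ is constant on $[k]$, the strategy $F_\mcy^{\delta\bs{p}}$ has $\ell_c=2Y/\delta$ for all $c\in[k]$. It can be played by drawing a target from $\bs{p}$ and then attacking it with probability $\delta$, so that $\E[t\mid c]=Y$. It is therefore admissible here, and it holds $\mcx$ to $\UB(\bs{p})$ by Lemma~\ref{lem:Y} and \eqref{eq:delta}. We minimize over $k$. \qed

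\subsection{Proof of Proposition~\ref{prop:K}}

Every vertex of $\mcp_K$ is a $0$--$1$ vector. Indeed, two fractional coordinates can be perturbed in opposite directions, and a lone fractional coordinate can be perturbed by itself, since the sum is then below the integer $K$. Hence each $\bs{p}\in\mcp_K$ is the vector of inclusion probabilities of a random set of at most $K$ contests. For $\bs{p}\neq0$, define $\lambda$ and $\ell_c$ by \eqref{eq:ell}. Let $\mcy$ draw such a set and allocate an amount uniform on $[0,\ell_c]$ to each member $c$. The proof of Lemma~\ref{lem:Y} uses only marginals, so this strategy guarantees $G(\bs{p})$, at expected cost $Y$.

Now let $\bs{p}^*$ maximize $G$ on $\mcp_K$. It is nonzero because $G(\varepsilon\bs{e}_1)>0$ for small $\varepsilon>0$. Put $d_c:=\rho p_c^*$ and $\bs{g}:=\nabla G(\bs{p}^*)$, so that $g_c=v_c(1-d_c)$. We have $d_c\leq1$, since otherwise lowering $p_c^*$ would increase $G$. Definition~\ref{def:X} therefore gives a strategy in $\F(X)$.

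As in \eqref{eq:affine}, this strategy concedes at most $\sum_{c\in T}(g_c+\rho\lambda y_c)$ to an allocation $\bs{y}$ with support $T$. If $|T|\leq K$, the indicator vector of $T$ lies in $\mcp_K$, so first-order optimality gives $\sum_{c\in T}g_c\leq\bs{g}^\top\bs{p}^*$. The expected payoff of $\mcy$ is thus at most $\bs{g}^\top\bs{p}^*+\rho\lambda Y=G(\bs{p}^*)$. \qed

\end{document}
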